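# Dependent Arms and Many Competing Firms: Cautious Equilibria in the Frequent-Trading Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms compete in wages for a worker whose ability is high or low, and each firm owns some arms of a dependent bandit. With two firms, cautious equilibrium allocations are known to solve planning problems. I determine the set of cautious equilibrium payoffs with three or more firms as trading becomes frequent. Strategies are pure and may depend on the public record of jobs and outcomes, but not on past wages. Wages are unrestricted, the worker's outside option is slack, all jobs are informative and differ in output, and no firm attains the first best alone. The limit set is a polytope of full dimension, determined by coupled planning problems. It always contains both efficient and inefficient outcomes. If ability is subject to arbitrarily rare shocks and signals are generic, all these equilibria are Markov in the belief. When each job is offered by $r$ nearly identical single-job firms, the largest limiting welfare loss is of exact order $1/r^2$.

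---

Does price competition produce the right amount of experimentation? When arms are dependent, what one firm learns about a worker or a customer changes the prospects of all its rivals. Kehoe and Pastorino (henceforth KP) solve this problem for two firms with many arms each. In their equilibrium each firm offers the job it would choose if it were alone with the worker, and the worker picks between the two offers as a planner would.

That solution depends on there being only one losing firm, which must therefore be the firm whose offer sets the wage. With three firms, a loser can care who wins without setting the wage. This paper finds what replaces the two-firm solution.

I keep KP's technology and their caution refinement, and I let strategies depend on the worker's employment record. For two firms this wider class of strategies gives KP's characterization again. For three or more, under the assumptions of Section 1 and provided no firm attains the first best alone, I characterize all equilibrium payoffs in the limit of frequent trading.

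Three kinds of restriction survive. Profits are nonnegative. The joint value of the worker and each firm is at least the value of a firm-specific planning problem, and these problems are linked by a common outside option. Total output lies between an explicit lower envelope and the first best. Every payoff vector that satisfies these restrictions strictly is an exact equilibrium payoff once periods are short enough.

The change from two firms to three is abrupt. The entry of a firm that a planner would never use can remove the inefficiency that KP identify. It can also destroy almost all gains from mobility in a market that was efficient. In the limit, many close competitors do bring every equilibrium near efficiency, and I find the rate for single-job firms.

The paper builds on two lines of work. The first concerns learning under price competition. Bergemann and Välimäki (1996) introduce cautious equilibrium and prove efficiency for single-arm sellers, and Felli and Harris (1996) study a labor-market counterpart. Bergemann and Välimäki (2006) construct an efficient equilibrium with many sellers in a model of path-dependent surplus. Pastorino (2015) analyzes job assignment with dependent arms. Kehoe, Larsen, and Pastorino (2017) derive pricing rules and give examples of inefficiency with several varieties or firms. That losers' preferences over winners change an auction is the theme of Jehiel and Moldovanu (1996). I know of no earlier characterization of the equilibrium set in a dependent-arm market with more than two firms.

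The second line concerns dynamic games. I use self-generation (Abreu, Pearce, and Stacchetti, 1990), and my limit is of the kind studied by Pęski and Wiseman (2015) and Hörner, Klein, and Rady (2022). The usual folk theorems do not apply here, because wage deviations cannot be punished, losing offers must be cautious, and beliefs converge. Indeed, Ali and Liu (2026) show that private wages confine a repeated labor market to its static core. My lower bounds on match values are dynamic relatives of their core constraints.

## 1 Competition among Many Firms

### 1.1 Setup

There are $n$ firms and one worker. All discount by $\delta$, and period payoffs are multiplied by $\Delta=1-\delta$. There are finitely many jobs. Job $k$ belongs to firm $f(k)$, and each firm has at least one job.

Let $p$ be the common belief that ability is high. Job $k$ has expected output $y_k(p)$, which is affine in $p$. It succeeds with probability $\alpha_k$ if ability is high and $\beta_k$ if it is low. This outcome is public and is the only source of information. After each period of employment, ability is redrawn with probability $\rho\in[0,1)$, unobserved, with both values equally likely. KP's case is $\rho=0$. It is covered by every result except Proposition 3.

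In each period every firm offers one of its jobs and a wage, which may be any real number. The worker accepts at most one offer. He receives the wage, and his employer receives output minus the wage. As in KP, one can instead read jobs as varieties of an experience good.

The *record* is the ordered list of past jobs and outcomes. If no offer is accepted, everyone gets zero and the record is unchanged.

An *equilibrium* consists of pure offers at each record, an acceptance rule, and bounded value functions that satisfy each player's Bellman equation. The acceptance rule depends on the record and the current offers, and it includes the breaking of ties. Offers must be *cautious* in KP's sense: a rejected firm offers a job that maximizes its joint value with the worker, at a wage that leaves it indifferent between acceptance and rejection. An equilibrium is *Markov* if the record matters only through $p$.

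#### 1.1.1 Key Assumptions

Let $y_{\min}$ and $y_{\max}$ be the smallest and largest of the numbers $y_k(0)$ and $y_k(1)$.

**(A1)** $y_{\max}<2y_{\min}$.

**(A2)** The numbers $y_k(0)$ are distinct, and so are the numbers $y_k(1)$.

**(A3)** As $\Delta\to0$ the functions $y_k$ stay fixed, $\rho=o(\Delta^2)$, the probabilities $\alpha_k,\beta_k$ have a common limit in $(0,1)$, and
$$\frac{(\alpha_k-\beta_k)^2}{2\Delta\,\beta_k(1-\beta_k)}\to\lambda_k\in(0,\infty).$$

Assumption (A1) keeps the worker's outside option slack. It holds after a large enough constant is added to all outputs. Assumption (A2) follows from KP's single-crossing condition applied to all jobs together. Assumption (A3) fixes the speed of learning per unit of discounted time and places no order on the speeds $\lambda_k$.

### 1.2 Equilibrium in Recursive Form

Let $u$ be the worker's value and $v_f$ the value of firm $f$. The *match value* and the *total value* are
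$$m_f=u+v_f,\qquad S=u+\sum_f v_f .$$
For a function $F$ of the record, let $E_kF$ be its expected value after a period in job $k$, and put $T_kF=\Delta y_k+\delta E_kF$.

**Lemma 1.** *Under (A1), bounded functions $(u,v)$ are the values of an equilibrium if and only if at every record there are jobs $k$ and $l$, owned by different firms $f$ and $g$, such that*
$$m_f=T_km_f\quad\text{and}\quad v_h=\delta E_kv_h\ \text{ for all }h\ne f,\tag{E1}$$
$$m_g=T_lm_g\quad\text{and}\quad v_f\ge\delta E_lv_f,\tag{E2}$$
$$m_{f(j)}\ge T_jm_{f(j)}\quad\text{for every job }j.\tag{E3}$$
*In that case $u>0$ and $v\ge0$.*

I call $f$ the *employer* and $g$ the *rival*.

*Proof:* Take an equilibrium. Any player can refuse to trade, so values are nonnegative. If firm $h$ hires the worker into job $j$ with an offer worth $z$ to him, it gets $T_jm_h-z$. Any offer with $z>u$ is accepted, which gives (E3).

Hence $m_h\ge y_{\min}>0$. Trade therefore occurs at every record, since otherwise all values there would be zero. Condition (E1) is then accounting. It gives $S=T_kS$, so $S\le y_{\max}$ and
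$$u\ge m_1+m_2-S\ge 2y_{\min}-y_{\max}>0.\tag{1}$$
Rejecting all offers yields $\delta u<u$. The employer would thus cut its wage unless another offer were worth exactly $u$. Let $l$ be the job that the worker takes when the employer makes an unacceptable offer. Caution gives the equality in (E2), and the employer's optimality gives the inequality.

Conversely, (E1) and (E2) imply $\inf v_h\ge\delta\inf v_h$. So $v\ge0$, and (1) follows as before. Let $f$ offer $k$ and $g$ offer $l$, each worth $u$ to the worker. Let every other firm $h$ offer a job $j$ that maximizes $T_jm_h$, worth $T_jm_h-v_h\le u$. The worker takes a best option, breaking ties in favor of $f$ and then $g$.

These offers are cautious. By (E3), no firm gains from a deviation that is accepted. A rejected deviation by a loser changes nothing, and one by the employer yields $\delta E_lv_f\le v_f$. *Q.E.D.*

### 1.3 The Two-Firm Benchmark

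Let $W^\Delta$ be the first-best value, which solves $W^\Delta=\max_kT_kW^\Delta$. Let $A_f^\Delta$ solve the same problem with only the jobs of firm $f$. The next result is KP's Proposition 4, with the observation that it does not need Markov strategies.

**Proposition 1.** *Let $n=2$ and assume (A1). In every equilibrium $m_f=A_f^\Delta$ for both firms, and $S$ is the value of a planner restricted to the two offered jobs. If each firm has one job, then $S=W^\Delta$.*

*Proof:* At every record each firm is either the employer or the rival. So $m_f=\max_{f(j)=f}T_jm_f$, whose only bounded solution is $A_f^\Delta$. Next, (E1) gives $S=T_kS$, and adding the two parts of (E2) gives $S\ge T_lS$. *Q.E.D.*

## 2 Characterization of Equilibrium Payoffs

### 2.1 The Planning Problems

Define
$$\mathcal LF=p^2(1-p)^2F'',\qquad G_kF=y_k+\lambda_k\mathcal LF-F .$$
By (A3) and Taylor's theorem, every $C^2$ function of the belief satisfies
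$$T_kF-F=\Delta\,G_kF+o(\Delta)\tag{2}$$
uniformly on compact subsets of $(0,1)$. For functions that are only continuous, differential inequalities are meant in the weak sense described in the Appendix.

The Appendix shows that $W^\Delta$ converges uniformly to the unique bounded solution $W$ of $\max_kG_kW=0$. This function is convex, Lipschitz, and $C^2$ on $(0,1)$. Likewise $A_f^\Delta\to A_f$.

Call bounded continuous functions $w_1,\dots,w_n\le W$ on $(0,1)$ *admissible* if
$$G_kw_{f(k)}\le0\ \text{ for all }k,\qquad (n-1)w_f\ge\sum_g w_g-W\ \text{ for all }f.\tag{3}$$
The family $(W,\dots,W)$ is admissible, and the infimum of all admissible families is admissible. From now on $w$ denotes this least family.

In the same way, let $B$ be the least continuous function with
$$\max_fw_f\le B\le W,\qquad\min_kG_kB\le0.\tag{4}$$
Finally, let
$$K(p)=\{(u,v):\ v_f\ge0\text{ and }m_f\ge w_f(p)\text{ for all }f,\ \ B(p)\le S\le W(p)\}.$$

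**Proposition 2.** *Let $n\ge3$, assume (A1)–(A3), and suppose that no $A_f$ is identically equal to $W$. Fix a prior $p_1\in(0,1)$.*

*(i) Every limit of equilibrium payoff vectors as $\Delta\to0$ lies in $K(p_1)$.*

*(ii) Every vector that satisfies the inequalities defining $K(p_1)$ strictly is an equilibrium payoff for all small $\Delta$.*

*(iii) Such vectors exist. In particular, $B(p_1)<W(p_1)$.*

*Hence the set of equilibrium payoffs converges to $K(p_1)$ in the Hausdorff distance.*

Part (i) does not use the hypothesis on $A_f$. If some $A_f$ equals $W$, then $B=W$ and all equilibria are efficient in the limit. In every other case, the limit contains both efficient and inefficient outcomes.

### 2.2 Interpretation

Put $U=(\sum_gw_g-W)/(n-1)$. Since $\sum_gm_g-S=(n-1)u$, the worker can never receive less than $U$. By (3), $w_f$ is the value of firm $f$'s own planning problem when the match may be dissolved at any time for the payoff $U$. With two firms this option is worthless and $w_f=A_f$. With more firms it links their problems.

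The lower envelope $B$ is the least output that can be produced while every match value stays above its floor at all later beliefs.

The sufficiency of these conditions comes from the choice of rival. A rival's cautious offer is worth $u$ only if its acceptance would be followed by a suitably high match value. With two firms, a loser cannot hand this role to anyone else, and Proposition 1 results. With three, the role can rotate, and a promise to one rival can be financed by another firm. The construction uses occasional payments that are large relative to one period's output, so unrestricted wages matter.

### 2.3 Implications for Markov Equilibria

When $\rho=0$, the belief forgets the order of past outcomes. Part (i) bounds the Markov equilibria of that model, but I do not claim that they fill $K(p_1)$. Any positive $\rho$ generically removes the distinction. It is a familiar point that a rich enough state makes the Markov restriction empty (see Mailath and Samuelson, 2006). Here the one-dimensional belief is rich enough.

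**Proposition 3.** *Fix $\rho\in(0,1)$ and $p_1\in(0,1)$. For almost all $(\alpha_k,\beta_k)_k$, distinct records lead to distinct beliefs. Every equilibrium is then Markov on the beliefs that can arise, on or off the path. Along such parameters, Proposition 2 characterizes cautious Markov equilibria.*

*Proof:* An outcome with likelihood ratio $\ell$ moves the odds from $o$ to $\pi(\ell o)$. Here $\pi$ is an increasing fractional linear map whose range lies in a compact interval $J\subset(0,\infty)$. Enlarge $J$ to contain the initial odds.

If the likelihood ratios of all job-outcome pairs are large and far apart, the sets $\pi(\ell J)$ are disjoint and omit the initial odds. The record can then be read backward from the final odds.

For two distinct records, the difference in final odds is therefore a nonzero rational function of the likelihood ratios, and it vanishes only on a null set. There are countably many pairs of records. Finally, the map from $(\alpha_k,\beta_k)$ to its two likelihood ratios is a local diffeomorphism where $\alpha_k\ne\beta_k$. *Q.E.D.*

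### 2.4 The Formal Argument

Part (iii) is contained in Lemma A1 of the Appendix. Since $K(p_1)$ is a compact polytope, parts (i)–(iii) imply Hausdorff convergence. I prove (i) first and then construct equilibria.

#### 2.4.1 Necessity

Let $w_f^\Delta(p)$ and $B^\Delta(p)$ be the infima of $m_f$ and $S$ over equilibria with prior $p$. If there is no equilibrium, set them equal to $W^\Delta(p)$.

In any equilibrium, $m_f\le S\le W^\Delta$ and $(n-1)m_f\ge(n-1)u=\sum_gm_g-S$. Continuations of equilibria are equilibria. Lemma 1 therefore gives
$$w^\Delta_{f(k)}\ge T_kw^\Delta_{f(k)},\qquad (n-1)w_f^\Delta\ge\sum_gw_g^\Delta-W^\Delta,$$
$$B^\Delta\ge w_f^\Delta,\qquad B^\Delta\ge\min_kT_kB^\Delta .$$
Take lower limits as $\Delta\to0$ and $p'\to p$. By fact (d) of the Appendix, the limits satisfy (3) and (4), so they are at least $w_f$ and $B$. This proves (i).

#### 2.4.2 Barriers

Write $s=\log(p/(1-p))$, and regard functions of $p$ also as functions of $s$. Put
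$$\mu_k=\sqrt{\tfrac14+\tfrac1{\lambda_k}},\qquad \varphi_k=\sqrt{p(1-p)}\,e^{-\mu_ks},\qquad\tilde\varphi_k=\sqrt{p(1-p)}\,e^{\mu_ks}.$$
Both functions solve $\lambda_k\mathcal LF=F$.

Let $k^*$ be the most productive job at $p=1$, and let $a$ be its owner. Let $l^*$ be the most productive job at $p=1$ outside firm $a$, and let $g^*$ be its owner. Every statement about beliefs near $1$ has a mirror image near $0$, which I leave implicit.

I replace the bounds in $K$ by smooth *barriers*. A vector is *within the barriers* at $p$ if
$$m_f\ge\underline m_f(p),\qquad v_f\ge\underline v_f(p)\quad\text{for all }f,\qquad \underline S(p)\le S\le\overline S(p).$$

**Lemma 2.** *Fix a target vector as in (ii) and $\varepsilon>0$. There are $c>0$, an interval $D=\{|s|\le\bar s\}$ containing $p_1$ with $\bar s>1/\varepsilon$, and $C^2$ barriers on a neighborhood of $D$, such that the target is strictly within the barriers and the following hold.*

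*(B1) On $D$, $G_k\underline m_{f(k)}\le-c$ for all $k$.*

*(B2) At each $p\in D$ there are jobs $k^+$ and $k^-$ with $G_{k^+}\overline S\ge c$ and $G_{k^-}\underline S\le-c$. For $k\in\{k^+,k^-\}$,*
$$\lambda_k\mathcal L\underline v_h-\underline v_h\le-c\ \text{ for all firms }h,\qquad \lambda_l\mathcal L\underline v_{f(k)}-\underline v_{f(k)}\le-c\ \text{ for all jobs }l.$$

*(B3) On $D$, for all $f$,*
$$(n-1)(\underline m_f-\underline v_f)>\sum_g\underline m_g-\overline S,\qquad \overline S>\underline S>\underline m_f+\sum_{h\ne f}\underline v_h .$$

*(B4) For any vector within the barriers at $\bar s$, the $n+1$ numbers*
$$m_a-y_{k^*},\qquad v_h\ \ (h\ne a),\qquad m_{g^*}-y_{l^*}\tag{5}$$
*are at most $\varepsilon$ in absolute value. Multiply the first $n$ by $\varphi_{k^*}(\bar s-1)/\varphi_{k^*}(\bar s)$ and the last by $\varphi_{l^*}(\bar s-1)/\varphi_{l^*}(\bar s)$. The results are the numbers (5) of a vector strictly within the barriers at $\bar s-1$.*

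The proof is in the Appendix. Note that the numbers (5) determine $(u,v)$.

#### 2.4.3 Intermediate Beliefs

Choose $\eta>0$ below three slacks: that in (B3) on a neighborhood of $D$, that of the target, and that of the vectors produced by (B4), which form a compact set. Put
$$\kappa=\frac{\eta}{4n(n+3)},\qquad\bar\kappa=(n+3)\kappa .$$
For a vector at belief $p$, define
$$x_0=\overline S-S,\qquad x_f=v_f-\underline v_f,\qquad R=\sum_{f=1}^nx_f,\qquad e_f=m_f-\underline m_f .$$
Within the barriers, $R$ is bounded by some $\bar R$, and (B3) gives
$$e_f\ge\eta-(R-x_f).\tag{6}$$

In Case 1 below, (E1) and the equality in (E2) force certain one-period changes. By (2), these are at most $C\Delta$ in size, for a constant $C\ge c$ that depends only on the barriers. Put $\theta=\min\{\kappa/(2\bar R),\,c/(4nC)\}$.

Let $P(p)$ be the set of vectors that satisfy the following conditions.

- **(P1)** $e_f\ge0$ for all $f$.
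- **(P2)** Each of $x_0,x_1,\dots,x_n$ and $S-\underline S$ is at least $\theta R$.
- **(P3)** $x_0+R\ge(n+1)\kappa$.

Since $n\theta<1$, (P2) forces $R\ge0$, so these vectors are within the barriers. Conversely, a vector lies in $P(p)$ if it satisfies (P1) and all the quantities in (P2) are at least $\kappa$. In particular, the target lies in $P(p_1)$.

**Lemma 3.** *For small $\Delta$, every $p\in D$, and every vector in $P(p)$, one can assign to each job and outcome a continuation vector in $P(p')$, where $p'$ is the resulting belief, so that (E1)–(E3) hold.*

*Proof:* Primes denote continuation values. All error terms are uniform in $p$ and in the vector.

*Jobs other than those of the employer and the rival.* I first show that for each $f$, the set $P(p')$ contains a vector with $e_f=0$. At $p'$, put $z_h=\underline m_h-\underline v_h$, and take
$$u=z_f-\kappa,\qquad v_h=\underline v_h+\kappa+(z_h-z_f)^+ .$$
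Then $e_f=0$ and (P1) holds. By (B3),
$$S\le\sum_h\underline m_h-(n-1)\min_hz_h+(n-1)\kappa\le\overline S-\kappa .$$
Raise one $v_h$ with $h\ne f$ until $S=\overline S-\kappa$. The resulting vector lies in $P(p')$.

After any job $j$ other than the two chosen below, continue with such a vector for the firm $f(j)$. Then (B1) and (2) give (E3) for $j$.

*Case 1: $x_f\le\bar\kappa$ for every firm.* By (6), every $e_f$ is at least $3\eta/4$. Let $Z$ be whichever of $\underline S$ and $\overline S$ is nearer to $S$. I choose continuations in which $S-Z$ and $x_1,\dots,x_n$ change by $O(\Delta)$, by the same amount after both outcomes. This preserves (P1) and the constraint at the farther barrier.

Take $k=k^+$ if $Z=\overline S$, and $k=k^-$ otherwise. Let $f=f(k)$ be the employer. Condition (E1) is equivalent to $S=T_kS$ together with $v_h=\delta E_kv_h$ for $h\ne f$. It gives
$$x_h'=\frac{x_h+\underline v_h-\delta E_k\underline v_h}{\delta},\qquad (S-Z)'=\frac{S-T_kZ}{\delta}.$$
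By (B2), each such $x_h$ and the distance from $S$ to $Z$ rise by an amount in $[c\Delta/2,\,C\Delta]$. Raise $x_f$ by $c\Delta/2$. Then $\theta R$ rises by at most $c\Delta/2$, so (P2) persists.

If $Z=\overline S$, then $x_0+R$ rises. If $Z=\underline S$, then $x_0\ge\eta/2$. In both cases (P3) persists.

To choose the rival, let $i\in\{0,\dots,n\}$ maximize $x_i$. By (P3), $x_i\ge\kappa$. If $Z=\underline S$, then $i=0$. Because $n\ge3$, there is a firm $g\notin\{f,i\}$. Let $l$ be any of its jobs. The equality in (E2) prescribes a change $\xi$, with $|\xi|\le C\Delta$, in
$$(S-Z)-\sum_{h\ge1,\ h\ne g}x_h .$$
If $f\ne i$, raise $x_f$ by $c\Delta/2$. Raise every $x_j$ with $j\in\{0,\dots,n\}\setminus\{i,f\}$ by $2C\Delta$. Then meet the prescription by adjusting $x_i$ if $i\ne0$, and $S-Z$ if $i=0$.

- If $i\ne0$, then $S-Z=-x_0$ has fallen by $2C\Delta$, so $x_i$ falls.
- If $i=0$, a firm other than $f$ and $g$ has gained $2C\Delta$, so $S-Z$ rises by at least $C\Delta$.

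Thus $R$ rises by at most $2nC\Delta$, and $\theta R$ by at most $c\Delta/2$. Each quantity in (P2) either rises by at least $c\Delta/2$ or remains above $\kappa-o(1)$. So (P2) persists. When $Z=\overline S$, the sum $x_0+R$ changes by $2C\Delta-\xi>0$, so (P3) persists as before.

Finally, $x_f$ rises by at most $c\Delta/2$, while (B2) gives $\delta E_l\underline v_f\le\underline v_f-c\Delta/2$. This is the inequality in (E2).

*Case 2: some firm has $x_f>\bar\kappa$.* Let $f$ be the employer, in any of its jobs $k$, and let it pay out $\kappa$:
$$m_f'=\underline m_f(p')+\frac{m_f-T_k\underline m_f}{\delta},\qquad v_f'=v_f-\kappa,\qquad v_h'=v_h/\delta\quad(h\ne f).\tag{7}$$
This satisfies (E1), and $e_f'\ge0$ by (B1). Up to $o(1)$, every other $e_h$ rises by $\kappa$, both $x_f$ and $R$ fall by $\kappa$, and the other quantities in (P2) are unchanged. Since $x_f'\ge(n+2)\kappa-o(1)$, conditions (P1)–(P3) persist.

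If another firm $g$ has $x_g>\bar\kappa$, make it the rival. After any one of its jobs $l$, use (7) with $g$ and $l$ in place of $f$ and $k$. Then $v_f'=v_f/\delta$, and (E2) holds.

Otherwise $e_f\ge3\eta/4$ by (6). Take any rival $g\ne f$ and any of its jobs $l$, and define $m_g'$ by the first formula in (7). With $\zeta=\kappa/(2n)$, put
$$v_g'=v_g+\zeta,\qquad v_h'=v_h+2\zeta\quad(h\ne f,g),\qquad v_f'=v_f-2(n-2)\zeta\pm\zeta .$$
Choose the sign that moves $S$ away from the nearer barrier. Since $n\ge3$, we have $v_f'<v_f$, so (E2) holds.

Again $e_g'\ge0$. Up to $o(1)$, the following all rise by at least $\zeta$: the distance to the nearer barrier, the sum $x_0+R$, every $x_h$ for a firm $h\ne f$, and every $e_h$ with $h\ne f,g$. Meanwhile $\theta R$ rises by at most $2\theta\zeta<\zeta$. The remaining quantities are $e_f$, $x_f$, and the distance to the farther barrier. They exceed $\bar\kappa$ and fall by less than $\kappa$. So (P1)–(P3) persist. *Q.E.D.*

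#### 2.4.4 Extreme Beliefs

As $p\to1$, the gains from mobility become smaller than one period's output, and the transfers in Lemma 3 are no longer feasible. There I fix the employer and the rival.

**Lemma 4.** *Let $\varepsilon$ be small, depending only on the $y_k$ and $\lambda_k$, and then let $\Delta$ be small. Suppose a step of Lemma 3 leads to a belief with $s>\bar s$. The vector assigned there can be continued so that (E1)–(E3) hold along every sequence of jobs and outcomes until the first belief $p$ with $s\le\bar s-1$. The values stay uniformly bounded, and the vector at that belief lies in $P(p)$.*

*Proof:* First let $\rho=0$. By Bayes' rule, $E_j$ multiplies $\sqrt{p(1-p)}\,e^{-\mu s}$ by a constant that does not depend on $p$. This constant is $1+\Delta\lambda_j(\mu^2-\frac14)+o(\Delta)$, locally uniformly in $\mu$.

So there are functions $\varphi^\Delta_{k^*}$ and $\varphi^\Delta_{l^*}$ of this form, with exponents tending to $\mu_{k^*}$ and $\mu_{l^*}$, that are exactly invariant under $\delta E_{k^*}$ and $\delta E_{l^*}$ respectively. Set
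$$m_a=y_{k^*}+C_a\varphi^\Delta_{k^*},\qquad v_h=C_h\varphi^\Delta_{k^*}\quad(h\ne a),\qquad m_{g^*}=y_{l^*}+C_0\varphi^\Delta_{l^*},\tag{8}$$
with coefficients that match the entering vector. With $k=k^*$ and $l=l^*$, all equalities in (E1) and (E2) hold.

By (B4), the nonlinear terms in (8) are $O(\varepsilon)$ on $s>\bar s-1$. The operator $I-\delta E_j$ multiplies them by $O(\Delta)$. The constants in both bounds depend only on the $\lambda_k$. Hence
$$m_a-T_jm_a=\Delta\,[y_{k^*}-y_j+O(\varepsilon)],$$
$$m_h-T_jm_h=\Delta\,[y_{l^*}-y_j+O(\varepsilon)]\qquad(h\ne a),$$
$$v_a-\delta E_{l^*}v_a=\Delta\,[y_{k^*}-y_{l^*}+O(\varepsilon)].$$
Use the first line for the jobs $j\ne k^*$ of firm $a$, and the second for the jobs $j\ne l^*$ of firm $h$. By (A2) and $\bar s>1/\varepsilon$, all the remaining inequalities hold with a margin proportional to $\Delta$.

Entry and exit occur within $o(1)$ of $\bar s$ and $\bar s-1$. The exit vector is therefore within $o(1)$ of one produced by (B4), which has slack at least $\eta$. So it lies in $P(p)$.

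Now let $\rho>0$. Replace each function in (8) by the bounded solution of its own equation on $s>\bar s-1$, keeping (8) as boundary data. The functions (8) are uniformly Lipschitz in $p$ on $s\ge\bar s-2$, so they solve these equations up to $O(\rho)$. By contraction, the replacement changes them by $O(\rho/\Delta)=o(\Delta)$. An $o(1)$ change in each coefficient restores the match at entry, and all the inequalities survive. *Q.E.D.*

To prove (ii), assign the target to the empty record. Apply Lemma 3 repeatedly, and apply Lemma 4 or its mirror image whenever the belief leaves $D$. This assigns bounded values satisfying (E1)–(E3) to every record. By Lemma 1 they are the values of an equilibrium. This completes the proof of Proposition 2. *Q.E.D.*

## 3 Two Applications

### 3.1 Entry by an Unproductive Firm

**Corollary 1.** *Take a duopoly in which neither $A_1$ nor $A_2$ equals $W$, and fix $\varepsilon>0$. Add a third firm with one job whose output is sufficiently far below that of all other jobs. Suppose the enlarged market satisfies (A1)–(A3). Then $W$ is unchanged,*
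$$K(p)=\{(u,v):\ v\ge0,\ \ m_1\ge A_1(p),\ \ m_2\ge A_2(p),\ \ B(p)\le S\le W(p)\},$$
*and $B\le\max\{A_1,A_2\}+\varepsilon$.*

The required gap does not change when a constant is added to all outputs, so it is compatible with (A1). Entry thus turns the equalities of Proposition 1 into inequalities. Limiting output ranges from about what the better incumbent produces alone up to the first best.

*Proof:* Let
$$U=A_1+A_2-W,\qquad F=\tfrac12\Big(A_1+A_2+\sqrt{(A_1-A_2)^2+\varepsilon^2}\Big).$$
The functions $\mathcal LW$, $\mathcal LU$, and $\mathcal LF$ are bounded. If the new job $j$ is unproductive enough, then $G_jW$, $G_jU$, and $G_jF$ are all negative. So $W$ is unchanged and $(A_1,A_2,U)$ is admissible.

This is the least admissible family, because $w_f\ge A_f$ and (3) gives $w_3\ge w_1+w_2-W$. The constraint $m_3\ge U$ follows from the others, as in (1). Finally, $\min\{F,W\}$ satisfies (4). *Q.E.D.*

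### 3.2 Many Close Competitors

Fix a list of jobs satisfying (A1)–(A3) in which no job is the most productive in both states. Form a market with $r$ single-job firms for each job. Perturb their parameters slightly, so that (A2) holds again. By Proposition 2, the largest limiting welfare loss at prior $p_1$ is $W(p_1)-B(p_1)$.

**Proposition 4.** *For each $p_1\in(0,1)$ there are constants $0<c_1<c_2$ such that, for every $r\ge2$ and all perturbations that are small enough given $r$,*
$$\frac{c_1}{r^2}\le W(p_1)-B(p_1)\le\frac{c_2}{r^2}.$$

*Proof:* In this proof $c$ and $C$ are positive constants that do not depend on $r$ and may change between lines.

Consider first the unperturbed jobs. Put $I_k=(W-y_k)/\lambda_k$, so that $\mathcal LW=\min_kI_k$. The regret of job $k$ is
$$q_k=-G_kW=\lambda_k\big(I_k-\min_jI_j\big),$$
which is Lipschitz.

If $W-y_k$ vanished at an interior point, Gronwall's inequality would give $W\equiv y_k$, which is excluded. So $W$ is strictly convex. Each difference $I_k-I_l$ is then strictly convex, strictly concave, or affine and nonzero. It has at most two zeros, and its derivative is nonzero wherever it changes sign. The planner thus has finitely many intervals of beliefs, with one optimal job on each, and $\min_kI_k$ has a kink at every switch.

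*Lower bound.* Let $s^0$ be a switch. Each $I_j$ is differentiable there, so $q_j\ge c|s-s^0|$ on at least one side of $s^0$, close to it.

Repeat the construction of Lemma A1 without the modification beyond $\pm s_0$, which serves only to control decay. Put each firm's peak on such a side, at distance $h=c/r$ from $s^0$, and smooth it over a width $h/2$. For small $c$, the ratio condition (9) holds.

Near the peak the second derivative is at least $-C/h$. The regret there is at least $ch$, also after a small perturbation. So the scale $\epsilon=ch^2$ is allowed. This gives $W(p_1)-B(p_1)\ge\gamma_1(p_1)/2\ge c/r^2$.

*Upper bound.* As the perturbation vanishes, the least admissible families are uniformly bounded and locally uniformly semiconcave. Along subsequences they converge to admissible families for exact replicas. Since $B\ge w_f$, it suffices to bound the losses $\ell_f=W-w_f$ of such a family, and only for large $r$.

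Let $M=\sup_{f,p}\ell_f(p)$, and suppose $M>0$. Choose $p_0$ with $\max_f\ell_f(p_0)\ge(1-1/r)M$. Let job $k$ be optimal on a planner's interval $J$ that contains $p_0$. Condition (3) says that
$$\sum_g\Big(\max_f\ell_f-\ell_g\Big)\le\max_f\ell_f .$$
So one of the $r$ owners of $k$ has a loss $\ell$ with $\ell(p_0)\ge(1-2/r)M$. This loss satisfies $\lambda_k\mathcal L\ell\ge\ell-q_k$.

On $J$ the function $\ell$ is convex. By the maximum principle, $\ell\le MH$ there, where $H$ is the bounded solution of $\lambda_k\mathcal LH=H$ that equals $1$ at the endpoints of $J$ lying in $(0,1)$.

The function $H$ vanishes at an endpoint equal to $0$ or $1$, so $p_0$ stays in a fixed compact set. Also $H\le1-c$ at the midpoint of $J$. For large $r$, convexity then shows that $\ell$ has slope at least $cM$ at $p_0$, in the direction away from the midpoint.

At distance $z$ in that direction, $q_k\le Cz$, so $\ell''\ge-Cz$. For small $z$ it follows that
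$$M\ge(1-2/r)M+cMz-Cz^3 .$$
Take $z$ to be a small multiple of $\sqrt M$. Then $cM^{3/2}\le2M/r$, which gives $M\le C/r^2$. *Q.E.D.*

## 4 Conclusion

Planning problems still describe a market with dependent arms when there are many firms, but their role changes. With two firms they determine match values. With three or more, under the assumptions used here, they give the exact bounds on equilibrium payoffs as trading becomes frequent. Unless one firm can attain the first best alone, efficiency is always attainable in that limit and never guaranteed.

I have not characterized the equilibrium set at a fixed period length, under bounds on wages, or among Markov strategies when ability never changes. In the last case the outer bounds of Proposition 2 still apply.

## Appendix

### Differential Inequalities

For continuous $F$ and $Q$, the inequality $\mathcal LF\le Q$ means that $F-\Psi$ is concave, where $\Psi$ is a $C^2$ solution of $\mathcal L\Psi=Q$. Thus $G_kF\le0$ means $\mathcal LF\le(F-y_k)/\lambda_k$, and $\min_kG_kF\le0$ means $\mathcal LF\le\max_k(F-y_k)/\lambda_k$. I use four standard facts.

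**(a) Stability.** A bounded lower semicontinuous viscosity solution of one of these inequalities is locally semiconcave. It is therefore continuous, and the two notions of solution agree. The inequalities pass to infima of uniformly bounded families and to locally uniform limits.

**(b) Maximum principle.** Let $F$ be bounded and continuous on an interval, and nonnegative at its endpoints that lie in $(0,1)$. If, for some $\lambda>0$, $\lambda\mathcal LF\le F$ wherever $F<0$, then $F\ge0$.

To see this, add a small multiple of $\sqrt{p(1-p)}\cosh(\mu s)$, with $\mu^2=\frac14+\frac1\lambda$. This term diverges at $0$ and $1$, and the sum would be strictly concave near a negative minimum.

It follows that admissible families satisfy $w_{f(k)}\ge A_{f(k)}\ge y_k$. It also follows that if $F$ is bounded and $\lambda_k\mathcal LF\le F$ near $1$, then $F/\varphi_k$ is nondecreasing there.

**(c) Smoothing.** If $\mathcal LF\le Q$, then on compact subintervals the mollifications $F_i$ of $F$ converge uniformly to $F$ and satisfy $\mathcal LF_i\le Q+o(1)$.

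**(d) Passage to the limit.** Suppose uniformly bounded functions satisfy $F^\Delta\ge\min_{k\in I}T_kF^\Delta$ for a set $I$ of jobs. Then $F(p)=\liminf_{\Delta\to0,\,p'\to p}F^\Delta(p')$ satisfies $\min_{k\in I}G_kF\le0$.

This is the argument of Barles and Souganidis (1991). Let a smooth $\Psi$ touch $F$ strictly from below. Evaluate the inequality where $F^\Delta-\Psi$ is within $\Delta^2$ of its local infimum, and use (2). Reverse inequalities are treated in the same way.

Now $W^\Delta$ is a supremum of affine functions with values in $[y_{\min},y_{\max}]$, so it is convex and uniformly Lipschitz. By (d), every subsequential limit solves $\mathcal LW=\min_k(W-y_k)/\lambda_k$, and hence is $C^2$. By (b), the bounded solution is unique, and it lies between $\max_ky_k$ and the full-information value. The same argument applies to $A_f^\Delta$.

Put $q_k=-G_kW\ge0$. As $p\to1$, we have $W\to y_{k^*}(1)$ and $\mathcal LW\to0$. So near $1$, $q_{k^*}=0$ and every other $q_k$ is bounded away from zero. Let $k_*$ be the most productive job at $p=0$, and let $b$ be its owner.

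### Two Properties of the Planning Problems

**Lemma A1.** *Under the hypotheses of Proposition 2, there are positive continuous functions $\gamma_f$ such that $G_k(W-\gamma_{f(k)})\le0$ for all $k$, and*
$$\gamma_g\ge\Big(1-\frac1{2n}\Big)\gamma_f\quad\text{for all }f,g.\tag{9}$$
*Each is a multiple of $\varphi_{k^*}$ near $1$ and of $\tilde\varphi_{k_*}$ near $0$. Moreover, part (iii) of Proposition 2 holds.*

*Proof:* Two jobs $k$ and $l$ cannot both be optimal on an interval. If $\lambda_k=\lambda_l$, this would give $y_k=y_l$. If $\lambda_k\ne\lambda_l$, then $\mathcal LW$, and hence $W$, would be affine there. Then $\mathcal LW=0$, and again $y_k=y_l$.

Let $O_f$ be the interior of the set on which some job of firm $f$ is optimal. These open sets are disjoint, because a finite closed cover of an interval has a member with nonempty interior. None is all of $(0,1)$, since $A_f\ne W$. By connectedness, some point $s^0$ lies in none of them. Each firm therefore has a point $s_f$, as close to $s^0$ as we like, at which all its jobs have $q_k>0$.

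Let $\bar\mu=\max_k\mu_k$ and take $s_0$ large. Set $\Gamma_f(s)=e^{-\bar\mu|s-s_f|}$ on $[-s_0,s_0]$. Extend it continuously by multiples of $e^{-\mu_{k^*}s}$ on the right and of $e^{\mu_{k_*}s}$ on the left. Smooth the peak within a small closed interval on which all jobs of $f$ have $q_k>0$. Put $\gamma_f=\epsilon\sqrt{p(1-p)}\,\Gamma_f$. Condition (9) holds if the peaks are close together and the smoothing is slight.

We have
$$G_k(W-\gamma_f)=-q_k-\epsilon\lambda_k\sqrt{p(1-p)}\,\big(\Gamma_f''-\mu_k^2\Gamma_f\big).$$
The bracket is nonnegative on $[-s_0,s_0]$ away from the peak, and the kinks at $\pm s_0$ are convex. The bracket is zero for $k^*$ on the right and for $k_*$ on the left. In every remaining case with $f(k)=f$, it is bounded and $q_k$ is bounded away from zero. So a small $\epsilon$ works.

By (9), $\sum_g\gamma_g-(n-1)\gamma_f\ge\gamma_f/2$. Thus $(W-\gamma_f)_f$ is admissible, and $w_f\le W-\gamma_f\le W-\gamma_1/2$. The function $W-\gamma_1/2$ satisfies (4), using any job of firm 1. Hence $B\le W-\gamma_1/2$. Taking $u=W-\gamma_1/4$ and small positive $v_f$ proves (iii). *Q.E.D.*

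**Lemma A2.** *As $p\to1$, both $w_a$ and $B$ tend to $y_{k^*}(1)$, and $w_h\to y_{l^*}(1)$ for every $h\ne a$.*

*Proof:* The first claim follows from $y_{k^*}\le w_a\le B\le W$.

With $z=\min_hw_h$, the second part of (3) reads
$$z+\sum_h(w_h-z)\le W.\tag{10}$$
So $z\ge w_a+w_{g^*}-W$, whose lower limit is at least $y_{l^*}(1)$.

For the upper bound, let $Y$ be affine with $Y(0)=y_{\max}$ and $Y(1)=y_{l^*}(1)$. Then $G_jY\le0$ for all jobs outside firm $a$. Replace $w_h$ by $\min\{w_h,Y\}$ for every $h\ne a$. Where $Y\ge z$, the left side of (10) does not rise. Where $Y<z$, it becomes $w_a\le W$. The new family is admissible, so minimality gives $w_h\le Y$. *Q.E.D.*

### Proof of Lemma 2

The parameters are chosen in the order $t$, $\bar s$, $c$. Let $k_0$ be a job with the largest $\lambda_k$, and put
$$d=y_{k^*}(1)-y_{l^*}(1)>0,\qquad\tau=e^{1/2-\mu_{k_0}}<1,\qquad Q=e^{1/2+\mu_{l^*}}>1 .$$
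Take $t\in(0,1/3)$ so small that $4td<\varepsilon$ and $(1-3t)\tau<1-3tQ$, and that the mirror conditions hold.

*Match and output floors.* Define
$$\hat m_f=(1-t)w_f+t(W-\gamma_f),\qquad \hat S=\min\{(1-t)B+tW+t,\ \ W-t\gamma_1/4\}.$$
For small $t$, the target lies strictly above these floors at $p_1$. Clearly $G_k\hat m_{f(k)}\le0$.

Since $G_kW\le0$ for every $k$, both functions inside the minimum satisfy $\min_kG_kF\le0$, and hence so does $\hat S$. By Lemma A2, the second function is the smaller one near both ends. Fix $s_1$ such that $G_{k^*}\hat S=G_{k^*}W=0$ for $s>s_1-1$, and likewise for $s<1-s_1$.

By (3) and (9), the margins
$$M_f=(n-1)\hat m_f-\sum_g\hat m_g+W,\qquad N_f=\hat S-\hat m_f$$
are all at least $t\gamma_1/4$. By Lemma A2, as $p\to1$,
$$\hat m_h-y_{l^*}\to td,\qquad N_h\to(1-t)d\quad(h\ne a),\qquad M_a\to(n-1)(1-t)d.\tag{11}$$

*Profit floors.* Let $\chi=\tilde\varphi_{k_0}$. It increases to infinity and satisfies $\lambda_k\mathcal L\chi\le\chi$ for all $k$. If $a\ne b$, replace it on $s<-s_1-1$ by the multiple of $\tilde\varphi_{k_*}$ that keeps it continuous. The kink is concave, so the inequality for $k_*$ still holds everywhere.

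Put $\sigma^+=(1-3t)d\,\chi/\chi(\bar s)$, and let $\sigma^-$ be its mirror image. Define
$$\hat v_f=\mathbf 1_{\{f=a\}}\sigma^++\mathbf 1_{\{f=b\}}\sigma^- .$$
I claim that for large $\bar s$,
$$(n-1)\hat v_f<M_f\quad\text{and}\quad\sum_{h\ne f}\hat v_h<N_f\qquad\text{on }D.\tag{12}$$

By (11), there is a fixed $s_2$ beyond which $M_a/(n-1)$ and all $N_h$ with $h\ne a$ exceed $(1-2t)d$. Choose it so that the mirror statement also holds. On $|s|\le s_2$, both $\sigma^+$ and $\sigma^-$ tend uniformly to zero as $\bar s\to\infty$.

On $[s_2,\bar s]$, the term $\sigma^+$ is at most $(1-3t)d$, and it appears only against those large margins. If $a\ne b$, then $\sigma^-/\gamma_1\to0$ uniformly there, because both are multiples of $\varphi_{k^*}$ near $1$. If $a=b$, then $\sigma^-\to0$ uniformly there, and it too appears only against the large margins. The other end is symmetric. This proves (12).

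Also $\hat v_f(p_1)\to0$, so the target lies strictly above the profit floors.

*Strictness and smoothing.* For small $c>0$, put $\overline S=W-2c$. Let $\underline m_f$, $\underline v_f$, and $\underline S$ be fine mollifications of $\hat m_f+2c$, $\hat v_f+2c$, and $\hat S+2c$. The target remains strictly within the barriers. Fact (c) gives (B1). Condition (B3) follows from (12) and $\hat S<W$.

For (B2) on $|s|\le s_1$, take $k^+$ optimal for the planner, and let $k^-$ minimize $G_k\underline S$. There the profit floors satisfy their inequalities for all jobs. For $s>s_1$, take $k^+=k^-=k^*$. There every profit floor satisfies the inequality for $k^*$, and that of firm $a$ satisfies it for all jobs.

*Verification of (B4).* Let $o(1)$ now denote terms that are small when $\bar s$ is large and $c$ is small. Take a vector within the barriers at $\bar s$. Since $y_{k^*}\le m_a\le S\le W$, the first $n$ numbers in (5) are $o(1)$. By (11) and $m_{g^*}\le S-v_a$,
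$$td-o(1)\le m_{g^*}-y_{l^*}\le3td+o(1).$$
So all the numbers (5) are at most $\varepsilon$ in absolute value.

The factor applied to the last number tends to $Q$, and the other factor is bounded. After multiplication, therefore,
$$m_h-y_{l^*}\ge Qtd-o(1)\quad(h\ne a),\qquad v_a\ge(1-3tQ)d-o(1).$$
At $\bar s-1$ the corresponding barriers are
$$\underline m_h-y_{l^*}=td+o(1),\qquad\underline v_a=(1-3t)\tau d+o(1).$$
These constraints hold strictly, by $Q>1$ and the choice of $t$.

The remaining constraints concern $m_a-y_{k^*}$, $S-y_{k^*}$, and $v_h$ for $h\ne a$. The multiplication preserves their ratios to $\varphi_{k^*}$. By fact (b), the ratios of $\hat m_a-y_{k^*}$, $\hat S-y_{k^*}$, and $\hat v_h$ to $\varphi_{k^*}$ are nondecreasing in $s$, and that of $W-y_{k^*}$ is constant.

Because $\varphi_{k^*}$ is strictly decreasing, adding $2c$ makes the first three ratios strictly increasing, and subtracting $2c$ makes the last strictly decreasing. A fine enough mollification preserves the strict comparisons between $\bar s-1$ and $\bar s$. So these constraints also hold strictly at $\bar s-1$. *Q.E.D.*

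## References

Abreu, D., D. Pearce, and E. Stacchetti (1990). "Toward a Theory of Discounted Repeated Games with Imperfect Monitoring." *Econometrica* 58.

Ali, S. N., and C. Liu (2026). "Coalitions in Repeated Games." arXiv:1906.00280.

Barles, G., and P. Souganidis (1991). "Convergence of Approximation Schemes for Fully Nonlinear Second Order Equations." *Asymptotic Analysis* 4.

Bergemann, D., and J. Välimäki (1996). "Learning and Strategic Pricing." *Econometrica* 64.

Bergemann, D., and J. Välimäki (2006). "Dynamic Price Competition." *Journal of Economic Theory* 127.

Felli, L., and C. Harris (1996). "Learning, Wage Dynamics, and Firm-Specific Human Capital." *Journal of Political Economy* 104.

Hörner, J., N. Klein, and S. Rady (2022). "Overcoming Free-Riding in Bandit Games." *Review of Economic Studies* 89.

Jehiel, P., and B. Moldovanu (1996). "Strategic Nonparticipation." *RAND Journal of Economics* 27.

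Kehoe, P., B. Larsen, and E. Pastorino (2017). "Dynamic Competition in the Era of Big Data." Working paper, revised 2022.

Kehoe, P., and E. Pastorino. Working paper on bandits with dependent arms, Federal Reserve Bank of Minneapolis. This is the source paper. My copy omits the title and author lines, and the attribution is inferred from its text.

Mailath, G., and L. Samuelson (2006). *Repeated Games and Reputations.* Oxford University Press.

Pastorino, E. (2015). "Job Matching Within and Across Firms." *International Economic Review* 56.

Pęski, M., and T. Wiseman (2015). "A Folk Theorem for Stochastic Games with Infrequent State Changes." *Theoretical Economics* 10.
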